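\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{A sharp width threshold for the equivalence of multitask neural networks and multitask Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multitask Bayesian neural network converges to a multitask Gaussian Process (GP) when its width $H$ grows while the tasks and the data stay fixed. We determine how far this equivalence extends when the number of tasks $T$ and the number of inputs per task $N$ grow as well. For any fixed depth and any Lipschitz activation, we bound the total variation distance between the two priors by $TN/H$ times an explicit conditioning factor. This factor stays bounded for generic high-dimensional inputs and well-conditioned task covariances. In that setting we prove a matching lower bound for activations such as ReLU and tanh, so the equivalence holds if and only if $TN=o(H)$. Earlier total variation rates for nonlinear networks keep $T$ and $N$ fixed, and the expansion behind them needs $TN^2\ll H$. We also show that tasks with uncorrelated output weights and common inputs become dependent, through the shared hidden layers, at exactly the same threshold. The upper bound extends to adaptive multitask networks.
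\end{abstract}

\section{Introduction}

Multitask learning fits several related problems together so that each can benefit from the data of the others~\cite{caruana}. A neural network (NN) usually does this by attaching one output head per task to common hidden layers. A multitask Gaussian Process (MTGP) does it through a kernel on pairs of inputs and tasks~\cite{bonilla,alvarez}.

Karthikeyan, Bharti and Rai~\cite{kbr} connected the two models. Building on the single-task theory~\cite{neal,lee,matthews}, they showed that an infinitely wide multitask Bayesian NN (BNN) is an MTGP. They concluded that tasks share information through the correlation of their output weights and through common hyperparameters, rather than through the common hidden layers.

Their theorem concerns a fixed finite list of inputs and tasks. So do the sharpest later results, which give the optimal total variation rate $1/H$ in the width $H$~\cite{cp} and its higher-order corrections~\cite{celli,no}. They leave open how many tasks, and how much data, a network of a given width can carry before it stops being a GP. We answer this question for $T$ tasks with $N$ inputs each. Our contributions are the following.

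\begin{itemize}
\item We prove that the total variation distance between a deep multitask BNN and its MTGP is at most
\[
C\,\frac{\Lambda}{\lambda^2}\cdot\frac{TN}{H}
\]
(Theorem~\ref{thm:upper}). Here $\Lambda$ measures the norm of the input Gram matrices and $\lambda$ is a lower bound on the GP covariance. The constant $C$ is independent of $T$, $N$, $H$ and the input dimension.
\item For bounded $\Lambda$ and $1/\lambda$, and activations such as ReLU and tanh, we show that the distance has exact order $\min(1,TN/H)$. It tends to $1$ when $TN/H\to\infty$ (Theorem~\ref{thm:lower}).
\item In the same setting, with uncorrelated heads and common inputs, we show that the distance of the tasks from independence also has order $\min(1,TN/H)$ (Theorem~\ref{thm:share}). Thus the conclusion of~\cite{kbr} about hidden layers holds precisely when $TN=o(H)$.
\item We extend the upper bound to the adaptive architecture of~\cite{kbr} (Theorem~\ref{thm:adaptive}).
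\end{itemize}

\section{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The total variation distance is $\tv(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, and $\gamma=\cN(0,I)$. For a random symmetric matrix $\Delta\succeq-I$, we let $\mu_\Delta$ be the law of a vector that is $\cN(0,I+\Delta)$ given $\Delta$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the quantities $L,h,\sigma_u,\sigma_b,R$ introduced below. A constant $C_p$ may also depend on the exponent $p\in[2,\infty)$.

We use the following standard facts~\cite{blm,vershynin}. If $g$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\E e^{s(g-\E g)}\le e^{s^2\ell^2/2}\qquad(s\in\R).
\end{equation}
In particular $\Var g\le\ell^2$ and $\|g-\E g\|_{L^p}\le C_p\ell$. An $H\times H$ standard Gaussian matrix $U$ satisfies $\Prob(\|U\|>2\sqrt H+s)\le e^{-s^2/2}$. The Pinsker and Gaussian log-Sobolev inequalities read
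\begin{equation}\label{eq:lsi}
2\,\tv(\mu,\gamma)^2\le\KL(\mu\,\|\,\gamma)\le\frac12\int\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2d\mu .
\end{equation}

\section{Neural Networks and Gaussian Processes}

This section reviews the closest quantitative work.

\subsection{A Fixed Number of Inputs and Outputs}

Basteri and Trevisan~\cite{bt} proved the Wasserstein rate $H^{-1/2}$ for deep networks, and Trevisan~\cite{trevisan} improved it to $1/H$ for nondegenerate kernels. Favaro et al.~\cite{fhmnp} obtained the optimal total variation rate for one input, and Celli and Peccati~\cite{cp} obtained it for any fixed number of inputs and outputs. Celli~\cite{celli} and Nica and Ortmann~\cite{no} added Edgeworth corrections.

The multivariate total variation bounds come from expanding the Gaussian density in the difference between the random and limiting covariance matrices. This requires the difference to be small in Frobenius norm. Already for independent heads it has $TN^2$ entries of size $H^{-1/2}$. Even with dimension-free constants, the expansion therefore needs $TN^2\ll H$. Our result covers $TN\ll H$, where this Frobenius norm may diverge. To our knowledge it is new even for $T=1$.

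\subsection{A Growing Number of Inputs and Outputs}

Functional limit theorems~\cite{ems,fhmnp,wag} treat all inputs at once, in Wasserstein-type metrics that do not control total variation. Li and Woodruff~\cite{lw} showed that a product of Gaussian matrices is close to a Gaussian matrix in total variation when the inner dimensions are much larger than the product of the outer ones. In our language, this is the sufficiency of $TN\ll H$ for linear networks without biases on common orthonormal inputs.

For nonlinear networks, calculations from statistical physics predict departures from the GP once the sample size is proportional to the width~\cite{pacelli,wishart}, including correlations between outputs~\cite{outputs}. Those calculations rely on a Gaussian equivalence assumption or a Wishart ansatz. Our theorems locate the threshold rigorously for the prior.

\section{Multitask Neural Network}

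We use the hard parameter sharing network of~\cite{kbr}, with $L\ge1$ hidden layers of width $H$. The activation $h:\R\to\R$ is Lipschitz and not constant, and $\sigma_u,\sigma_b>0$. For $x\in\R^d$ let
\[
z^1(x)=\sigma_uU^1x+\sigma_bb^1,\qquad
z^l(x)=\frac{\sigma_u}{\sqrt H}U^l\phi^{l-1}(x)+\sigma_bb^l\quad(2\le l\le L),\qquad
\phi^l(x)=h(z^l(x)),
\]
where all entries of the $U^l$ and $b^l$ are independent standard Gaussians. With $\phi=\phi^L$, the output of task $t$ is
\[
f_t(x)=\beta_t+\frac1{\sqrt H}\sum_{j=1}^Hv_j^t\,\phi_j(x).
\]
The vectors $v_1,\dots,v_H\sim\cN(0,\Omega)$ and $\beta\sim\cN(0,\Omega_b)$ in $\R^T$ are independent of each other and of the hidden layers. The task covariances $\Omega$ and $\Omega_b$ are arbitrary. We scale the outputs so that $\|\Omega\|\le1$.

The data are pairs $(x_i,t_i)$, $1\le i\le n$, with $|x_i|\le R$. Each of the $T$ tasks occurs at least once and at most $N$ times, so $n\le TN$. Different tasks may have the same or different inputs. We observe $y_i=f_{t_i}(x_i)+\epsilon_i$ with independent noises $\epsilon_i\sim\cN(0,\sigma_i^2)$. The noiseless case $\sigma_i=0$ is allowed. The law of $y\in\R^n$ is denoted by $P$.

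\section{Multitask Gaussian Process}

The limiting input kernel $K$ is given by the usual recursion~\cite{lee}:
\begin{gather*}
Q^1(x,x')=\sigma_b^2+\sigma_u^2\,x\cdot x',\qquad
Q^{l+1}(x,x')=\sigma_b^2+\sigma_u^2\,\E_{g\sim\mathcal{GP}(0,Q^l)}\big[h(g(x))h(g(x'))\big],\\
K=(Q^{L+1}-\sigma_b^2)/\sigma_u^2 .
\end{gather*}
Let $\Theta$ be the $n\times T$ matrix with $\Theta_{it}=\mathbf 1\{t_i=t\}$. Under the MTGP, the observations have law $P_\infty=\cN(0,\Sigma)$, where
\[
\Sigma=\Gamma+\big[\Omega_{t_it_j}K(x_i,x_j)\big]_{ij},\qquad
\Gamma=\Theta\Omega_b\Theta^\top+\operatorname{diag}(\sigma_i^2).
\]
Given its hidden layers, the finite network is also Gaussian, with $K$ replaced by $\hat K(x,x')=\phi(x)\cdot\phi(x')/H$. For invertible $\Sigma$, put
\[
V=\hat K-K,\qquad
\Delta=\Sigma^{-1/2}\big[\Omega_{t_it_j}V(x_i,x_j)\big]_{ij}\Sigma^{-1/2}.
\]
Then $\Sigma^{-1/2}y$ has law $\mu_\Delta$, so $\tv(P,P_\infty)=\tv(\mu_\Delta,\gamma)$.

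\section{Deep Multitask Bayesian NN as Multitask GP}

In this section we prove the upper bound. Let $\cG$ be the $\sigma$-field generated by all hidden parameters \emph{except} the first weight matrix $U^1$, and let
\[
M=\E[\Delta\mid\cG].
\]
The proof treats the two parts of $\Delta=M+(\Delta-M)$ differently. The first is small in Frobenius norm. The second can be large, but it fluctuates very little in each fixed direction, and the observations reveal too little about it to detect it.

\subsection{Conditioning of the Data}

Let $X_t$ be the matrix whose columns are the inputs of task $t$. We fix $\Lambda$ and $\lambda\in(0,1]$ such that
\begin{equation}\label{eq:cond}
\|X_t\|^2+\sum_{i:\,t_i=t}(|x_i|-1)^2\le\Lambda\quad\text{for all }t,
\qquad\qquad
\Sigma\succeq\lambda\,(I+\Theta\Theta^\top).
\end{equation}
Such numbers exist whenever $\Sigma$ is invertible, and necessarily $\Lambda\ge1/2$. A condition like the first one appears in Fan and Wang~\cite{fw}. We do not assume that $\|\Sigma\|$ is bounded, since biases and ReLU produce eigenvalues of order $N$. Throughout,
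\[
\eta=\frac{\Lambda}{\lambda^2}\cdot\frac{TN}{H}.
\]

\subsection{Gaussian Vectors with Random Covariance}

The first claim is a dimension-free version of the second-order expansion used in~\cite{trevisan,cp}.

\begin{claim}[Small perturbations]\label{cl:small}
Every random symmetric matrix $A\succeq-I$ with $\E\|A\|_F^2<\infty$ satisfies
\[
\tv(\mu_A,\gamma)\le\|\E A\|_F+5\,\E\|A\|_F^2 .
\]
\end{claim}

\begin{proof}
Fix $A$, and put $s=\|A\|_F^2$ and $q_A(y)=(y^\top Ay-\tr A)/2$. Then $\int q_A\,d\gamma=0$ and $\int q_A^2\,d\gamma=s/2$. If $s\le1/4$, the density $r_A$ of $\cN(0,I+A)$ with respect to $\gamma$ satisfies
\[
\int r_Aq_A\,d\gamma=s/2,\qquad \int r_A^2\,d\gamma=\det(I-A^2)^{-1/2}\le(1-s)^{-1/2}.
\]
Hence $\int(r_A-1-q_A)^2d\gamma\le(1-s)^{-1/2}-1-s/2\le s^2$. So the signed measure $\cN(0,I+A)-(1+q_A)\gamma$ has total absolute mass at most $s$. If $s>1/4$, that mass is at most $2+\sqrt s\le10s$. Now average over $A$ and use $\E q_A=q_{\E A}$.
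\end{proof}

The second claim goes beyond small Frobenius norm. It combines two known ideas: bounding Fisher information by a Stein kernel after adding Gaussian noise~\cite{nps,lnp}, and bounding a conditional mean by mutual information~\cite{rz,xr}.

\begin{claim}[Diffuse perturbations]\label{cl:diffuse}
Let $A$ be a random symmetric matrix with $\|A\|\le1/2$. Suppose that, for some $v>0$, $\E e^{\langle B,A-\E A\rangle}\le e^{v\|B\|_F^2/2}$ for all symmetric $B$. Then
\[
\tv(\mu_A,\gamma)\le\|\E A\|_F+\big(2v\,\E\|A\|_F^2\big)^{1/2}.
\]
\end{claim}

\begin{proof}
Let $X$ be $\cN(0,\frac34I+A)$ given $A$, and let $G\sim\gamma$ be independent of $(A,X)$. Then $Y=X+G/2$ has law $\mu_A$ and a smooth positive density $p$. Put $\tau=\E[A\mid X]$. Let $\psi$ be a smooth compactly supported vector field. Gaussian integration by parts, first in $Y$ given $A$ and then in $G$, gives
\[
\E\big[(\nabla\log p(Y)+Y)\cdot\psi(Y)\big]
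=\E\langle A,\nabla\psi(Y)\rangle
=\E\langle\tau,\nabla\psi(X+G/2)\rangle
=2\,\E\big[\psi(Y)\cdot\tau G\big].
\]
Thus $\nabla\log p(Y)+Y=2\,\E[\tau G\mid Y]$. By \eqref{eq:lsi} and Jensen's inequality,
\begin{equation}\label{eq:tau}
\tv(\mu_A,\gamma)^2\le\E|\tau G|^2=\E\|\tau\|_F^2=\|\E A\|_F^2+\E\|\tau-\E A\|_F^2 .
\end{equation}

Let $D(X)$ be the relative entropy of the law of $A$ given $X$ with respect to the law of $A$. The Donsker--Varadhan inequality gives $\langle B,\tau-\E A\rangle\le D(X)+v\|B\|_F^2/2$ for all symmetric $B$. Optimizing over $B$, we get $\|\tau-\E A\|_F^2\le2vD(X)$.

The mean of $D(X)$ is the mutual information of $A$ and $X$. It is at most the mean relative entropy of the law of $X$ given $A$ with respect to any fixed law. Let $u_k\ge-2/3$ be the eigenvalues of $\frac43A$. Since $u-\log(1+u)\le u^2$ for $u\ge-2/3$,
\[
\E D(X)\le\E\KL\big(\cN(0,\tfrac34I+A)\,\big\|\,\cN(0,\tfrac34I)\big)
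=\frac12\E\sum_k\big(u_k-\log(1+u_k)\big)\le\E\|A\|_F^2 .
\]
Substituting in \eqref{eq:tau} proves the claim.
\end{proof}

\subsection{Fluctuations of the Multitask Kernel}

For fixed inputs, estimates like part (a) below are known~\cite{hanin}. We need them uniformly over the inputs, including nearly equal ones. Part (b) says that, after averaging over $U^1$, all nearly orthonormal pairs have nearly the same error. Let
\[
\delta(x,x')=|x\cdot x'|+\big||x|-1\big|+\big||x'|-1\big| .
\]

\begin{claim}[Entries of the kernel]\label{cl:entries}
There is a $\cG$-measurable random variable $\xi$ with $\|\xi\|_{L^p}\le C_p/\sqrt H$ such that, for all $|x|,|x'|\le R$,
\begin{itemize}
\item[(a)] $|\E V(x,x')|\le C/H$ and $\|V(x,x')\|_{L^p}\le C_p/\sqrt H$;
\item[(b)] $\big\|\E[V(x,x')\mid\cG]-\xi\big\|_{L^p}\le C_p\,\delta(x,x')/\sqrt H$.
\end{itemize}
\end{claim}

The proof is an induction over the layers and is given in Appendix~\ref{app:entries}.

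\begin{claim}[The whole covariance matrix]\label{cl:matrix}
We have
\[
\|\E\Delta\|_F\le C\eta,\qquad
\big\|\,\|\Delta\|_F\big\|_{L^p}\le C_p\sqrt{N\eta},\qquad
\big\|\,\|M\|_F\big\|_{L^p}\le C_p\sqrt\eta .
\]
\end{claim}

\begin{proof}
We have $\|\Sigma^{-1}\|\le1/\lambda$ and $\sum_{ij}\Omega_{t_it_j}^2\le N^2\|\Omega\|_F^2\le TN^2$. The first two bounds follow from Claim~\ref{cl:entries}(a) and Minkowski's inequality in $L^{p/2}$.

For the third, write
\[
\Sigma^{1/2}M\Sigma^{1/2}=\xi\,\Theta\Omega\Theta^\top+\Big[\Omega_{t_it_j}\big(\E[V(x_i,x_j)\mid\cG]-\xi\big)\Big]_{ij}.
\]
By \eqref{eq:cond}, $\|\Sigma^{-1/2}\Theta\|^2\le1/\lambda$. So the first term contributes at most $|\xi|\sqrt T/\lambda$ to $\|M\|_F$. For the second term, $\|X_t^\top X_{t'}\|_F^2\le\Lambda NR^2$ gives
\[
\sum_{ij}\Omega_{t_it_j}^2\delta(x_i,x_j)^2
\le3\sum_{t,t'}\Omega_{tt'}^2\big(\|X_t^\top X_{t'}\|_F^2+2N\Lambda\big)\le CTN\Lambda .
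\]
By Claim~\ref{cl:entries}(b), its contribution has $L^p$ norm at most $C_p\lambda^{-1}\sqrt{TN\Lambda/H}=C_p\sqrt\eta$.
\end{proof}

Next we view the features as a Lipschitz function of the Gaussian matrix $U^1$, as is done for random feature models in~\cite{llc}. Let $\Phi$ be the $HT\times n$ matrix with columns $\phi(x_i)\otimes\Omega^{1/2}e_{t_i}$, where $e_1,\dots,e_T$ is the standard basis. Then
\begin{equation}\label{eq:gram}
I+\Delta=\tilde\Gamma+F^\top F,\qquad
F=H^{-1/2}\Phi\Sigma^{-1/2},\qquad
\tilde\Gamma=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\succeq0 .
\end{equation}

\begin{claim}[Dependence on the first layer]\label{cl:lip}
Let $\kappa=(\sigma_u\Lip h)^L\prod_{l=2}^L\big(\|U^l\|/\sqrt H\big)$. If $U^1$ is changed by $\dot U$ and the other parameters are fixed, the resulting change $\dot F$ in $F$ satisfies
\[
\|\dot F\|\le\kappa\sqrt{\frac{\eta}{TN}}\;\|\dot U\|_F,\qquad
\|\dot F\|_F\le\kappa\sqrt{\frac\eta N}\;\|\dot U\|_F .
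\]
\end{claim}

\begin{proof}
A dot denotes a finite difference. Going through the layers gives $|\dot\phi(x)|\le\kappa|\dot Ux|$. So the $H$-row feature matrix $\Phi_t$ of the inputs of task $t$ satisfies
\[
\|\dot\Phi_t\|_F\le\kappa\|\dot UX_t\|_F\le\kappa\sqrt\Lambda\,\|\dot U\|_F .
\]
Since $\Omega_{tt}\le1$, we have $\|\dot\Phi\|_F^2\le\sum_t\|\dot\Phi_t\|_F^2$. Since $\|\Omega\|\le1$, a vector $u\in\R^n$ with task blocks $u_t$ satisfies
\[
|\dot\Phi u|^2=\Big|\sum_t(\dot\Phi_tu_t)\otimes\Omega^{1/2}e_t\Big|^2\le\sum_t|\dot\Phi_tu_t|^2\le\kappa^2\Lambda\|\dot U\|_F^2\,|u|^2 .
\]
It remains to use $\|\Sigma^{-1/2}\|^2\le1/\lambda$ and $\Lambda/(\lambda H)\le\eta/(TN)$.
\end{proof}

\subsection{Deep Multitask BNN Converges to MTGP when $TN\ll H$}

\begin{theorem}[Upper bound]\label{thm:upper}
Under \eqref{eq:cond}, for all $T,N,H$ and $d$,
\[
\tv(P,P_\infty)\le C\,\frac{\Lambda}{\lambda^2}\cdot\frac{TN}{H},
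\]
where $C$ depends only on $L,h,\sigma_u,\sigma_b$ and $R$.
\end{theorem}

\begin{proof}
We may assume that $\eta$ is below a sufficiently small constant. Since $\E M=\E\Delta$, Claims~\ref{cl:small} and~\ref{cl:matrix} give $\tv(\mu_M,\gamma)\le C\eta$. It remains to prove $\tv(\mu_\Delta,\mu_M)\le C\eta$.

Let $\mathcal E\in\cG$ be the event that $\|M\|_F\le1/2$ and $\|U^l\|\le3\sqrt H$ for $2\le l\le L$. Since $\eta\ge1/(2H)$,
\[
\Prob(\mathcal E^c)\le4\,\E\|M\|_F^2+Le^{-H/2}\le C\eta .
\]
In the next three steps we condition on $\cG$ and work on $\mathcal E$, so that $\kappa\le C$. We write $\E_1$ and $\Prob_1$ for integration over $U^1$.

\emph{Step 1: the operator norm.} For a unit vector $u$, let
\[
r=(u^\top(I+\Delta)u)^{1/2}=(u^\top\tilde\Gamma u+|Fu|^2)^{1/2}.
\]
By Claim~\ref{cl:lip}, $r$ is $\ell$-Lipschitz in $U^1$ with $\ell^2=C\eta/(TN)$. Put $\bar r^2=\E_1r^2=u^\top(I+M)u\le3/2$. Then $0\le\bar r-\E_1r\le\ell$, and $|r-\bar r|\le1/24$ implies $|r^2-\bar r^2|\le1/8$. For small $\eta$, \eqref{eq:conc} therefore gives
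\[
\Prob_1\big(|u^\top(\Delta-M)u|>1/8\big)\le2e^{-cTN/\eta}.
\]
The unit sphere has a $\frac14$-net of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Since $n\le TN$ and $\eta$ is small,
\begin{equation}\label{eq:q}
q:=\Prob_1\big(\|\Delta-M\|>1/4\big)\le2\cdot9^ne^{-cTN/\eta}\le\frac{C\eta^2}{(TN)^2}.
\end{equation}

\emph{Step 2: truncation.} Let $J=(I+M)^{-1/2}$, so $\|J\|^2\le2$, and let $\Delta'=J(\Delta-M)J$. Then $\E_1\Delta'=0$ and $I+\Delta'=J(I+\Delta)J$. Let $\pi_\rho$ be the nearest-point projection, in Frobenius norm, onto the convex set of matrices of operator norm at most $\rho$. It is $1$-Lipschitz and preserves symmetry. Define
\[
A=\pi_{1/2}\Big(J\big(\tilde\Gamma+\pi_2(F)^\top\pi_2(F)-I-M\big)J\Big).
\]
If $\|\Delta-M\|\le1/4$, then $\|F\|^2\le7/4$ by \eqref{eq:gram} and $\|\Delta'\|\le1/2$, so $A=\Delta'$. Thus $\Prob_1(A\ne\Delta')\le q$.

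The map $F\mapsto A$ is $8$-Lipschitz in Frobenius norm. By Claim~\ref{cl:lip} and \eqref{eq:conc}, $A$ satisfies the hypotheses of Claim~\ref{cl:diffuse} with $v=C\eta/N$.

\emph{Step 3: the conditional distance.} Put $s^2=\E_1\|\Delta\|_F^2$. We have $\E_1\|\Delta'\|_F^2\le4s^2$ and $\|A\|_F^2\le n$. Therefore
\[
\|\E_1A\|_F=\|\E_1(A-\Delta')\|_F\le q\sqrt n+2s\sqrt q,\qquad
\E_1\|A\|_F^2\le4s^2+nq .
\]
Change variables by $J$, replace $\Delta'$ by $A$, and apply Claim~\ref{cl:diffuse} and \eqref{eq:q}. This gives
\begin{align*}
\tv\big(\E_1\cN(0,I+\Delta),\,\cN(0,I+M)\big)
&\le q+q\sqrt n+2s\sqrt q+\big(2v(4s^2+nq)\big)^{1/2}\\
&\le C\eta+Cs\sqrt{\eta/N}.
\end{align*}

Finally we average over $\cG$. Claim~\ref{cl:matrix} gives $\E s\le C\sqrt{N\eta}$. By convexity of the total variation distance,
\[
\tv(\mu_\Delta,\mu_M)\le\Prob(\mathcal E^c)+C\eta+C\sqrt{N\eta}\sqrt{\eta/N}\le C\eta. \qedhere
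\]
\end{proof}

\subsection{Some Observations}

\paragraph{Fixed data.} For a fixed data set with invertible $\Sigma$, Theorem~\ref{thm:upper} gives the rate $1/H$ of~\cite{cp}. If $\Sigma$ is singular, we may apply it with added noise and divide out the characteristic function of the noise. This recovers the convergence theorem of~\cite{kbr} for the networks considered here.

\paragraph{When the conditioning factor is bounded.} Suppose that $\Omega,\Omega_b\succeq\omega I$ with $\omega>0$. If all $\sigma_i\ge\sigma>0$, then $\lambda=\min(1,\omega,\sigma^2)$ works for any inputs.

Without noise, suppose that $h$ is not affine and that the inputs are unit vectors, with $|x_i\cdot x_j|\le\rho<1$ for $i\ne j$ in the same task. Then $\lambda$ can be chosen to depend only on $\omega,\rho,\Lambda$ and $L,h,\sigma_u,\sigma_b$ (Appendix~\ref{app:cond}).

For example, let the inputs of each task be independent and uniform on the unit sphere, with $N=O(d)$ and $\log T=o(d)$. Standard bounds~\cite{vershynin} then give $\Lambda=O(1)$ and $\rho=1/2$ with probability tending to $1$ as $d\to\infty$.

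\paragraph{Only the rank of $\Omega$ matters on common inputs.} Suppose that all tasks have the same inputs, there is no noise, and $\Omega_b$ is a multiple of $\Omega$. Write $\Omega=BB^\top$, where $B$ has $r$ independent columns. Both $P$ and $P_\infty$ are images, under the injective map induced by $B$, of the corresponding laws for $r$ tasks with $\Omega=I_r$. So their distance is the distance for $r$ uncorrelated tasks.

\paragraph{Prediction.} Split $y$ into a training part $y_a$ and a test part $y_b$. Consider the law that takes its marginal of $y_a$ from one model and its conditional law of $y_b$ from the other. The triangle inequality through this law gives
\[
\E\,\tv\big(P(y_b\in\cdot\mid y_a),\,P_\infty(y_b\in\cdot\mid y_a)\big)\le2\,\tv(P,P_\infty)\le C\eta,
\]
where $y_a$ is drawn from either model. In this average sense, MTGP inference is accurate for the finite network on growing data sets.

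\section{Beyond the Gaussian Process Regime}\label{sec:lower}

We now show that the order $TN/H$ cannot be improved, and that it also governs information sharing. In this section and in Appendix~\ref{app:scale} we assume \eqref{eq:cond} and the following:
\begin{equation}\label{eq:lowerass}
\begin{gathered}
\text{there is no noise, every task has exactly $N\ge2$ inputs,}\\
\text{and $h$ has a finite limit at $-\infty$ or at $+\infty$.}
\end{gathered}
\end{equation}
This covers ReLU, tanh, the sigmoid, GELU and softplus. The constants $c,C,C_p,H_0$ may now also depend on $\Lambda$ and $\lambda$.

\subsection{A Statistic that Detects Finite Width}

Let $m=T(N-1)$, so $TN/2\le m\le TN$. Let $\Pi$ be an $m\times n$ matrix whose rows are an orthonormal basis of $\ker\Theta^\top$, and put
\[
W=(\Pi\Sigma\Pi^\top)^{-1/2}\Pi,\qquad O=W\Sigma^{1/2},\qquad
\Delta_0=O\Delta O^\top,\qquad a=\tr\Delta_0,\qquad S=|Wy|^2 .
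\]
Then $OO^\top=I_m$, $W\Theta=0$ and $\|W\|^2\le1/\lambda$. Under the MTGP, $S$ is $\chi^2_m$. Under the network, $Wy$ is $\cN(0,I+\Delta_0)$ given the hidden layers, so $S$ has conditional mean $m+a$.

\begin{claim}[The common scale fluctuates]\label{cl:scale}
The variables $a$ and $\|\Delta_0\|_F$ have $L^p$ norm at most $C_p\,m/\sqrt H$. For $H\ge H_0$ and $\varepsilon>0$,
\[
\Var a\ge\frac{c\,m^2}H,\qquad
\Prob\Big(|a|\le\frac{\varepsilon m}{\sqrt H}\Big)\le C\varepsilon+\frac C{\sqrt H}.
\]
\end{claim}

The proof is in Appendix~\ref{app:scale}. Put $\theta=m^{-1/2}$ and $\chi=(1-\mathrm i\theta)^{-m/2}$. This is the mean of $e^{\mathrm i\theta S/2}$ under the MTGP, and $|\chi|\ge e^{-1/4}$. For the network, define $\cR$ by
\[
\E\big[e^{\mathrm i\theta S/2}\mid\text{hidden layers}\big]=\chi\cR .
\]

\begin{claim}[The characteristic function]\label{cl:char}
There is a constant $\alpha_0\in(0,1)$ such that, if $H\ge H_0$ and $\alpha:=m/H\le\alpha_0$, then
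\[
|\E\cR-1|\ge c\alpha,\qquad \E|\cR-\E\cR|^2\ge c\alpha .
\]
\end{claim}

\begin{proof}
Let $w=\mathrm i\theta/(1-\mathrm i\theta)$, so that $\theta/2\le\operatorname{Im}w\le|w|\le\theta$. Let $Z=\theta(|a|+\|\Delta_0\|_F)$. Claim~\ref{cl:scale} gives $\|Z\|_{L^p}\le C_p\sqrt\alpha$.

If $Z\le1/2$, then $\cR=\exp\big(-\frac12\sum_k\log(1-w\delta_k)\big)$, where $\delta_k$ are the eigenvalues of $\Delta_0$. Taylor expansion gives
\begin{equation}\label{eq:R}
\cR=1+\frac{wa}2+w^2\Big(\frac{a^2}8+\frac{\|\Delta_0\|_F^2}4\Big)+O(Z^3),
\qquad \cR=1+\frac{wa}2+O(Z^2),
\end{equation}
with absolute constants. Both estimates also hold for $Z>1/2$, because $|\cR|\le e^{1/4}$.

The first gives $\E\cR-1=w(k_1+wk_2)+O(\alpha^{3/2})$, where $k_1,k_2$ are real and $k_2\ge\Var(a)/8$. Taking the imaginary part of the bracket,
\[
|w(k_1+wk_2)|\ge|w|\,k_2\operatorname{Im}w\ge\theta^2k_2/4\ge c\alpha .
\]
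The second gives
\[
\|\cR-\E\cR\|_{L^2}\ge\tfrac12|w|\sqrt{\Var a}-C\alpha\ge c\sqrt\alpha-C\alpha .
\]
Both assertions follow when $\alpha_0$ is small.
\end{proof}

\subsection{The Threshold is Sharp}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Assume \eqref{eq:cond} and \eqref{eq:lowerass}. For $H\ge H_0$,
\[
c\,\min\Big(1,\frac{TN}H\Big)\le\tv(P,P_\infty)\le C\,\min\Big(1,\frac{TN}H\Big).
\]
If $H\to\infty$ and $TN/H\to\infty$ with $\Lambda,\lambda$ fixed, then $\tv(P,P_\infty)\to1$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. If $TN\le\alpha_0H$, the test function $e^{\mathrm i\theta S/2}$ and Claim~\ref{cl:char} give
\[
2\,\tv(P,P_\infty)\ge|\chi|\,|\E\cR-1|\ge cTN/H .
\]
If $TN>\alpha_0H$, we discard data. When $N\le\alpha_0H$, keep $\lfloor\alpha_0H/N\rfloor$ tasks. Otherwise keep one task and $\lfloor\alpha_0H\rfloor$ of its inputs, which is at least $2$ after enlarging $H_0$. Between $\alpha_0H/2$ and $\alpha_0H$ observations remain. Discarding data preserves \eqref{eq:cond} and cannot increase the distance, so the distance is at least $c$.

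For the last assertion we use the Carbery--Wright inequality~\cite{cw}: a nonzero polynomial $g$ of degree at most two in a standard Gaussian vector satisfies $\Prob(|g|\le s\|g\|_{L^2})\le C\sqrt s$, with an absolute constant. Given the hidden layers, $S-m$ is such a polynomial, and its $L^2$ norm is at least $|a|$. By Claim~\ref{cl:scale}, for all $k,\varepsilon>0$,
\[
P\big(|S-m|\le k\sqrt m\big)\le C\varepsilon+\frac C{\sqrt H}+C\Big(\frac k\varepsilon\sqrt{\frac Hm}\Big)^{1/2}.
\]
Under $P_\infty$ the same event has probability at least $1-2/k^2$. Take the limit, and then let $\varepsilon\to0$ and $k\to\infty$.
\end{proof}

\subsection{Information Sharing through the Hidden Layers}

With uncorrelated heads, the tasks of the MTGP are independent. Any dependence in the finite network is then due to the shared hidden layers. Let $P_t$ be the law of the observations of task $t$ under the network.

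\begin{theorem}[Dependence between uncorrelated tasks]\label{thm:share}
Assume \eqref{eq:cond} and \eqref{eq:lowerass}. Let $T\ge2$, let $\Omega=I$, let $\Omega_b$ be a multiple of $I$, and let all tasks have the same inputs. For $H\ge H_0$,
\[
c\,\min\Big(1,\frac{TN}H\Big)\le\tv\big(P,\,P_1\otimes\dots\otimes P_T\big)\le C\,\min\Big(1,\frac{TN}H\Big).
\]
\end{theorem}

\begin{proof}
The law $P_\infty$ is a product over tasks. By Theorem~\ref{thm:upper}, it is within $CTN/H$ of $P$, and each of its factors is within $CN/H$ of the corresponding $P_t$. This gives the upper bound.

For the lower bound, take two disjoint groups of $\lfloor T/2\rfloor$ tasks. Discard data from both in the same way, as in the previous proof. Each group then has $c\min(1,TN/H)\le\alpha\le\alpha_0$, with $m$ and $\alpha$ computed for that group.

Given the hidden layers, the statistics $S'$ and $S''$ of the two groups are independent and identically distributed. So $e^{\mathrm i\theta(S'-S'')/2}$ has mean $|\chi|^2\E|\cR|^2$ under their joint law. Under the product of their marginals it has mean $|\chi|^2|\E\cR|^2$. By Claim~\ref{cl:char}, these two laws are at distance at least $c\alpha$.

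A law of a pair that is within $\varepsilon$ of some product law is within $3\varepsilon$ of the product of its own marginals. Since $S'$ and $S''$ are independent under $P_1\otimes\dots\otimes P_T$, the lower bound follows.
\end{proof}

\section{Adaptive Multitask Bayesian Neural Networks}

\subsection{Architecture and Priors}

The adaptive network of~\cite{kbr} has $\mathcal K$ independent basis networks with one hidden layer,
\[
\phi^{(k)}(x)=h^{(k)}\big(\sigma_uU^{(k)}x+\sigma_bb^{(k)}\big),\qquad
f_t(x)=\frac1{\sqrt H}\sum_{k=1}^{\mathcal K}\sum_{j=1}^Hv^k_{jt}\,\phi^{(k)}_j(x).
\]
We take the $h^{(k)}$ Lipschitz and the $U^{(k)},b^{(k)}$ standard Gaussian. The vectors $(v^k_{jt})_{k,t}$, $1\le j\le H$, are independent $\cN(0,\Omega)$ and independent of the basis networks. The matrix $\Omega$ has $T\times T$ blocks $\Omega^{kk'}$, and $\|\Omega\|\le1$. The limit is the MTGP with the Cross-Coregionalization kernel
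\[
\sum_{k,k'}\Omega^{kk'}_{tt'}K^{kk'}(x,x'),\qquad
K^{kk'}(x,x')=\E\big[\phi^{(k)}_1(x)\phi^{(k')}_1(x')\big].
\]
A block diagonal $\Omega$ gives the Linear Model of Coregionalization. As before, $P$ and $P_\infty=\cN(0,\Sigma)$ are the laws of the possibly noisy observations.

\subsection{Adaptive Multitask BNN Converges to MTGP when $TN\ll H$}

\begin{theorem}[Adaptive networks]\label{thm:adaptive}
Under \eqref{eq:cond}, the adaptive network satisfies $\tv(P,P_\infty)\le C\Lambda TN/(\lambda^2H)$. The constant depends only on $\mathcal K$, the $h^{(k)}$, $\sigma_u$, $\sigma_b$ and $R$.
\end{theorem}

\begin{proof}
Let $\cG$ be generated by the biases, and let $(U^{(k)})_k$ play the role of $U^1$. The error
\[
V^{kk'}(x,x')=\phi^{(k)}(x)\cdot\phi^{(k')}(x')/H-K^{kk'}(x,x')
\]
is an average of $H$ independent centered terms. On bounded sets of $(x,x')$, each term is bounded and Lipschitz as a map into $L^p$. By the Marcinkiewicz--Zygmund inequality, so is $\sqrt H\,V^{kk'}$, uniformly in $H$. This gives Claim~\ref{cl:entries}(a) for $V^{kk'}$. Part (b) follows as in Step 4 of Appendix~\ref{app:entries}, using this Lipschitz bound in place of \eqref{eq:incr} and rotating all the $U^{(k)}$ together.

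The matrix $\Delta$ is a sum of $\mathcal K^2$ terms, one for each pair $(\Omega^{kk'},V^{kk'})$. The proof of Claim~\ref{cl:matrix} applies to each term, because $\|\Omega^{kk'}\|_F^2\le T$ and that proof does not use symmetry.

Identity \eqref{eq:gram} holds when $\Phi$ has columns $\sum_k\phi^{(k)}(x_i)\otimes\Omega^{1/2}e_{(k,t_i)}$. Applying the proof of Claim~\ref{cl:lip} to each summand gives that claim with $\kappa=\sigma_u\sum_k\Lip h^{(k)}$. The proof of Theorem~\ref{thm:upper} uses the network only through \eqref{eq:gram}, Claims~\ref{cl:matrix} and~\ref{cl:lip}, and the bound on $\kappa$. It therefore applies here.
\end{proof}

\section{Conclusion and Future Work}

On well-conditioned data, a multitask Bayesian network with a ReLU or sigmoidal activation is indistinguishable from its MTGP exactly when the total number of observations is small compared with the width. Below this threshold, uncorrelated heads give asymptotically independent tasks. From the threshold on, the hidden layers couple tasks that have common inputs.

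We kept the depth fixed, the widths equal and the activation Lipschitz. We do not claim that the factor $\Lambda/\lambda^2$ is optimal. For unit inputs $\Lambda\ge N/d$, so our results do not determine the threshold when $N$ is much larger than $d$. It would also be useful to treat posteriors for labels that are atypical under both priors.

\appendix

\section{Proof: Entries of the Kernel (Claim~\ref{cl:entries})}\label{app:entries}

We may assume $R\ge2$. By padding the inputs with zeros, we may also assume $d\ge3$. Call a triple of inputs $(x_0,x,x')$ \emph{admissible} if all three have norm at most $R$ and
\[
x'=x+\varepsilon e,\qquad\varepsilon>0,\qquad|e|=1,\qquad\dist(x_0-x,\R e)\ge1/2 .
\]
All constants below are uniform over admissible triples. We follow a difference quotient through the network, which keeps the covariances nondegenerate as $\varepsilon\to0$.

\paragraph{Step 1: a chain of $3\times3$ matrices.}
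Given the earlier layers, the vectors
\[
g^l_j=\Big(z^l_j(x_0),\;z^l_j(x),\;\frac{z^l_j(x')-z^l_j(x)}\varepsilon\Big),\qquad1\le j\le H,
\]
are independent with a common law $\cN(0,S^l)$. The matrix $S^1$ is deterministic. With $\iota=(1,1,0)^\top$,
\[
S^{l+1}=\sigma_b^2\iota\iota^\top+\frac{\sigma_u^2}H\sum_j\psi_\varepsilon(g^l_j)\psi_\varepsilon(g^l_j)^\top,\qquad
\psi_\varepsilon(u)=\Big(h(u_1),\,h(u_2),\,\frac{h(u_2+\varepsilon u_3)-h(u_2)}\varepsilon\Big).
\]
We define $S^{L+1}$ by the same formula. Note that $|\psi_\varepsilon(u)|\le C(1+|u|)$.

Let $\Psi_\varepsilon(S)=\E_{g\sim\cN(0,S)}[\psi_\varepsilon(g)\psi_\varepsilon(g)^\top]$. The corresponding covariances under the kernels $Q^l$ are given by $\bar S^1=S^1$ and $\bar S^{l+1}=\sigma_b^2\iota\iota^\top+\sigma_u^2\Psi_\varepsilon(\bar S^l)$.

\paragraph{Step 2: the limiting matrices are uniformly positive definite.}
The matrix $S^1$ is the Gram matrix of $(\sigma_b,\sigma_ux_0)$, $(\sigma_b,\sigma_ux)$ and $(0,\sigma_ue)$. It is bounded, and its determinant is at least $\sigma_b^2\sigma_u^4\dist(x_0-x,\R e)^2$. So it lies in a fixed compact set of positive definite matrices.

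Define $\psi_0$ by taking $h'(u_2)u_3$ as the third coordinate. The derivative exists almost everywhere. By dominated convergence applied to the Gaussian density, $\Psi_\varepsilon(S)$ is jointly continuous in $\varepsilon\in[0,2R]$ and positive definite $S$.

For each such $\varepsilon$, no nontrivial linear combination of the coordinates of $\psi_\varepsilon$ vanishes almost everywhere. Indeed, since $h$ is not constant, the first coordinate varies with $u_1$ and the others do not; the third varies with $u_3$ and the others do not; and the second is not zero. Hence $\Psi_\varepsilon(S)$ is positive definite whenever $S$ is. By induction and compactness, $\bar S^1,\dots,\bar S^{L+1}$ lie in a fixed compact set $\mathcal C$ of positive definite matrices.

\paragraph{Step 3: propagation of errors.}
Differentiating the Gaussian density shows that $\Psi_\varepsilon$ has bounded first and second derivatives on a fixed neighborhood of $\mathcal C$, uniformly in $\varepsilon$. Also $\|\Psi_\varepsilon(S)\|\le C(1+\|S\|)$ for every $S\succeq0$. Thus, for $\bar S\in\mathcal C$ and all $S\succeq0$,
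\begin{gather*}
\|\Psi_\varepsilon(S)-\Psi_\varepsilon(\bar S)\|\le C\|S-\bar S\|,\\
\|\Psi_\varepsilon(S)-\Psi_\varepsilon(\bar S)-D\Psi_\varepsilon(\bar S)[S-\bar S]\|\le C\|S-\bar S\|^2 .
\end{gather*}
Given the first $l-1$ layers, the matrix $S^{l+1}-\sigma_b^2\iota\iota^\top-\sigma_u^2\Psi_\varepsilon(S^l)$ is an average of $H$ independent centered matrices. By the Marcinkiewicz--Zygmund inequality, its conditional $L^p$ norm is at most $C_p(1+\|S^l\|)/\sqrt H$.

Write $E^l=S^l-\bar S^l$, so that $E^1=0$. We obtain
\[
\|E^{l+1}\|_{L^p}\le C_p\|E^l\|_{L^p}+C_p/\sqrt H,\qquad
\|\E E^{l+1}\|\le C\|\E E^l\|+C\,\E\|E^l\|^2 .
\]
By induction, $\|E^{L+1}\|_{L^p}\le C_p/\sqrt H$ and $\|\E E^{L+1}\|\le C/H$.

The entries $(2,2)$, $(2,3)$ and $(1,3)$ of $E^{L+1}/\sigma_u^2$ are
\[
V(x,x),\qquad\frac{V(x,x')-V(x,x)}\varepsilon,\qquad\frac{V(x_0,x')-V(x_0,x)}\varepsilon .
\]
For any $x\ne x'$, a unit vector $x_0$ orthogonal to both gives an admissible triple. The first two entries therefore prove (a), including the diagonal case. The third shows that every admissible triple satisfies
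\begin{equation}\label{eq:incr}
\|V(x_0,x')-V(x_0,x)\|_{L^p}\le C_p|x'-x|/\sqrt H .
\end{equation}

\paragraph{Step 4: proof of (b).}
Let $\xi=\E[V(u,u')\mid\cG]$ for an orthonormal pair $(u,u')$. The law of $U^1$ and the kernel $K$ are invariant under orthogonal maps of the inputs, so $\xi$ does not depend on the pair. Part (a) gives $\|\xi\|_{L^p}\le C_p/\sqrt H$. It also gives (b) when $\delta(x,x')\ge1/10$.

If $\delta(x,x')<1/10$, move $(x,x')$ to an orthonormal pair $(u,u')$ as follows: normalize $x$, normalize $x'$, subtract from $x'$ its projection on $x$, and normalize $x'$ again. Each move displaces one point by at most $C\delta(x,x')$, in a direction parallel to one of the two current points.

At every stage both norms lie in $[0.9,1.1]$, and the cosine of the angle is at most $1/8$ in absolute value. So each point is at distance at least $1/2$ from the line spanned by the other. Hence, for every nontrivial move, the fixed point and the old and new positions of the moving point form an admissible triple.

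By \eqref{eq:incr} and the symmetry of $V$, we get $\|V(x,x')-V(u,u')\|_{L^p}\le C_p\delta(x,x')/\sqrt H$. Conditioning on $\cG$ proves (b). \qed

\section{Proof: The Common Scale Fluctuates (Claim~\ref{cl:scale})}\label{app:scale}

\paragraph{Upper bounds.}
Here $\eta\le Cm/H$ and $N\le2m$. The bound on $\|\Delta_0\|_F\le\|\Delta\|_F$ follows from Claim~\ref{cl:matrix}.

There is no noise and $W\Theta=0$, so $O\tilde\Gamma O^\top=0$. By \eqref{eq:gram}, $m+a=r^2$ with $r=\|FO^\top\|_F$. Put $\bar r^2=\E[r^2\mid\cG]=m+\tr(OMO^\top)$. Then $|\bar r^2-m|\le\sqrt m\,\|M\|_F$, and Claim~\ref{cl:matrix} gives
\[
\|\bar r^2-m\|_{L^p}\le C_p\,m/\sqrt H,\qquad\|\bar r\|_{L^p}\le C_p\sqrt m .
\]
By Claim~\ref{cl:lip}, $r$ is $\ell$-Lipschitz in $U^1$ with $\ell=\kappa\sqrt\eta$. Every moment of $\kappa$ is bounded, so $\|\ell\|_{L^p}\le C_p\sqrt{m/H}$. By \eqref{eq:conc}, the $L^p$ norm of $r^2-\bar r^2$ given $\cG$ is at most $C_p(\ell\bar r+\ell^2)$. H\"older's inequality now yields $\|a\|_{L^p}\le C_p\,m/\sqrt H$.

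\paragraph{A sum over the last hidden layer.}
Let $B$ be the entrywise product of $W^\top W$ and $\Theta\Omega\Theta^\top$. By the Schur product theorem and $\Omega_{tt}\le1$, we have $0\preceq B\preceq I/\lambda$. Each row of $\Theta\Omega\Theta^\top$ is constant on each task, so $W\Theta=0$ gives $B\mathbf 1=0$. Moreover,
\[
m+a=\frac1H\sum_{j=1}^Hq_j,\qquad q_j=\sum_{i,i'}B_{ii'}\phi_j(x_i)\phi_j(x_{i'}).
\]
Let $\cF$ be generated by the first $L-1$ hidden layers. Given $\cF$, the $q_j$ are independent and identically distributed. We can write $z^L_1(x_i)=\sigma_bb+\zeta_i$, where $b$ is standard Gaussian and independent of $(\zeta,\cF)$. Given $\cF$, the variable $\zeta_i$ is centered Gaussian with variance $s_i^2=\sigma_u^2|\phi^{L-1}(x_i)|^2/H$. If $L=1$, then $s_i^2=\sigma_u^2|x_i|^2$.

Let $\mathcal E'\in\cF$ be the event that
\[
\E[q_1\mid\cF]\ge m/2\qquad\text{and}\qquad\frac1n\sum_is_i^4\le C_1,
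\]
where $C_1$ is a large constant. Since $\E[q_1\mid\cF]=m+\E[a\mid\cF]$, the first condition fails with probability at most $C/H$. By Claim~\ref{cl:entries}(a) at depth $L-1$, each $s_i^2$ is within $C/\sqrt H$ in $L^2$ of a bounded deterministic number; this is trivial if $L=1$. Markov's inequality, applied to the average squared deviation, shows that the second condition also fails with probability at most $C/H$.

\paragraph{Moments of one term.}
We work on $\mathcal E'$. Minkowski's inequality gives
\[
\E[q_1^3\mid\cF]^{1/3}\le C\sum_i(1+s_i^2)\le Cm .
\]
Suppose that $h(u)\to h_0$ as $u\to-\infty$; the other case is symmetric. Given $\varepsilon'>0$, choose $u_0$ with $|h(u)-h_0|\le\varepsilon'$ for $u\le u_0$. For $k>0$, on the event $\sigma_bb\le u_0-k$ we have
\[
|h(\sigma_bb+\zeta_i)-h_0|\le\varepsilon'+(\Lip h)(\zeta_i-k)_+\le\varepsilon'+(\Lip h)\,\zeta_i^2/k .
\]
Since $B\mathbf 1=0$, we also have $q_1\le\lambda^{-1}\sum_i(h(\sigma_bb+\zeta_i)-h_0)^2$. On this event, therefore,
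\[
\E[q_1\mid b,\cF]\le Cm(\varepsilon'^2+k^{-2})\le m/4,
\]
once $\varepsilon'$ is fixed small enough and $k$ large enough. The event has a fixed positive probability, while $\E[q_1\mid\cF]\ge m/2$. It follows that
\[
\Var(q_1\mid\cF)\ge\Var\big(\E[q_1\mid b,\cF]\,\big|\,\cF\big)\ge c\,m^2 .
\]

\paragraph{Conclusion.}
For $H\ge H_0$ we have $\Prob(\mathcal E')\ge1/2$, so $\Var a\ge\E\Var(a\mid\cF)\ge cm^2/H$. On $\mathcal E'$, the standardized third absolute moment of $q_1$ given $\cF$ is bounded. By the Berry--Esseen theorem, $a$ lies in any interval of length $2\varepsilon m/\sqrt H$ with conditional probability at most $C\varepsilon+C/\sqrt H$. Adding $\Prob(\mathcal E'^c)\le C/H$ completes the proof. \qed

\section{Proof: Separated Inputs Are Well Conditioned}\label{app:cond}

Assume that $h$ is not affine and $\Omega,\Omega_b\succeq\omega I$. Assume also that the inputs are unit vectors with $\|X_t\|^2\le\Lambda$, and that $|x_i\cdot x_j|\le\rho<1$ for $i\ne j$ in the same task.

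On the unit sphere, $Q^l$ is a function of $s=x\cdot x'$. Let $\hat h_{l,k}$ be the coefficients of $u\mapsto h(\sqrt{Q^l(1)}\,u)$ in the orthonormal Hermite basis. Mehler's formula gives
\[
Q^{l+1}(s)=\sigma_b^2+\sigma_u^2\sum_{k\ge0}\hat h_{l,k}^2\big(Q^l(s)/Q^l(1)\big)^k .
\]
A Lipschitz function that is not affine is not a polynomial, so infinitely many $\hat h_{l,k}$ are nonzero. By induction, $K(x,x')=\sum_ka_k(x\cdot x')^k$, where all $a_k\ge0$ and infinitely many are positive.

Let $G=X_t^\top X_t$. For $k\ge2$,
\[
\sum_{j\ne i}|G_{ij}|^k\le\rho^{k-2}(G^2)_{ii}\le\rho^{k-2}\Lambda .
\]
Choose $k\ge2$ with $a_k>0$ and $\rho^{k-2}\Lambda\le1/2$. By diagonal dominance, the $k$th entrywise power of $G$ is at least $I/2$. All other entrywise powers are positive semidefinite. So the kernel matrix of each task is at least $(a_k/2)I$.

The Schur product theorem, applied to $\Omega-\omega I$, now gives
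\[
\Sigma\succeq\frac{\omega a_k}2\,I+\omega\,\Theta\Theta^\top .
\]
Thus \eqref{eq:cond} holds with $\lambda=\omega\min(1,a_k/2)$, which does not depend on $T$, $N$ or $d$. \qed

\end{document}
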